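\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oF}{\overline F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{The Central Limit Problem for Norm-Trimmed Sums\\ of Random Vectors. Limit Laws and Criteria for Normality}
\author{Claude}
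\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent From a sum of $n$ iid random vectors we remove the $r_n$ terms of largest norm, where $r_n\to\infty$ and $r_n/n\to0$. We study the limit laws of the rest under centering and scalar norming. Even on the line, general criteria were known essentially only for symmetric or one-signed summands. We assume neither. For nondecreasing $r_n$, every limit law along the full sequence is Gaussian unless the tail of the norm is slowly varying. In contrast, for $r_n=\lfloor n^\beta\rfloor$ and a suitable slowly varying tail, every probability law on $\R^d$ is such a limit. We give a necessary and sufficient condition for a Gaussian limit, valid for any nonconstant parent vector. We then show that asymptotic normality holds for all sequences $r_n$ if and only if the norm satisfies Feller's stochastic compactness condition and the truncated mean satisfies a Zygmund smoothness condition. Finally, if the norm has a moment of some positive order, the trimmed sum is close to Gaussian outside a set of pairs $(n,r)$ of logarithmic density zero.
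\\[1ex]
\noindent\emph{2020 AMS classification}: 60F05; 60G70; 62G30; 60E10
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{\sc Motivation.}
Let $X_1,\dots,X_n$ be iid copies of a random vector $X$ of $\R^d$, ordered by a norm: $\|X_{(1)}\|\le\dots\le\|X_{(n)}\|$. The \emph{norm-trimmed sum} is
\[
T_{n,r}:=X_{(1)}+\dots+X_{(n-r)} .
\]
The multi-normex method of \citet{KP21}, which extends \citet{K14}, approximates a heavy-tailed sum by keeping its largest term and replacing $T_{n,1}$ with a vector that is Gaussian \emph{given the norm of that term}. It rests on an old idea: a sum deprived of its extremes should obey the central limit theorem (CLT), whatever the tails. We ask when this is true of $T_{n,r}$ itself, and what else can happen.

On the line, removing a fixed number of terms does not create convergence \citep{M84,Ke93}. The case of interest is therefore \emph{intermediate} trimming, $r=r_n\to\infty$ with $r_n/n\to0$. If one removes prescribed numbers of the largest and of the smallest real observations, the problem was solved by \citet{CHM88} and \citet{GP89}; this covers modulus trimming of positive variables. In $\R^d$ there is no natural order, and a norm is the usual substitute; see \citet{Ma88} and \citet{HMW91} for various schemes.

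For trimming by the norm, the problem has remained open even for $d=1$. \citet{GP87} found the criterion for asymptotic normality of symmetric summands, and \citet{GQ02} described the subsequential limit laws, again under symmetry. Without symmetry, the CLT may fail even in the domain of attraction of a stable law. In that domain, \citet{BHS11} proved a CLT with a random centering. \citet{BH12} then showed that the CLT with a deterministic centering is sensitive to the fine behavior of $\P(X>t)/\P(|X|>t)$, and they singled out the lack of a criterion for nonsymmetric summands as the gap left in the theory of trimming.

\paragraph{\sc Goal of the study.}
We treat this problem in any dimension and for any norm, with deterministic centering and scalar norming. Our results are the following.
\begin{enumerate}
\item \emph{Limit laws} (Theorem~\ref{th:limits}). If $(r_n)$ is nondecreasing and the tail of $\|X\|$ is not slowly varying, the only possible limits along the full sequence are Gaussian. If slowly varying tails are allowed and $r_n=\lfloor n^\beta\rfloor$, $0<\beta<1$, every law on $\R^d$ is a limit.
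\item \emph{Criterion for a given sequence} (Theorems~\ref{th:crit} and~\ref{th:feller}). We give a necessary and sufficient condition for a Gaussian limit, for any nonconstant $X$ and any intermediate sequence. For regular sequences, such as $\lfloor n^\beta\rfloor$, and under Feller's condition on $\|X\|$, it reduces to an estimate on second differences of the truncated mean.
\item \emph{Criterion for all sequences} (Theorem~\ref{th:all}). Asymptotic normality holds for every intermediate sequence if and only if Feller's condition and a Zygmund condition hold.
\item \emph{A CLT for most pairs} (Theorem~\ref{th:most}). If $\E\|X\|^p<\infty$ for some $p>0$, the pairs $(n,r)$ for which $T_{n,r}$ is not close to Gaussian have logarithmic density zero.
\end{enumerate}
To our knowledge, these results are new for $d=1$ as well.

We start, as Normex does, by conditioning on the last term removed. This turns the trimmed sum into a Gaussian mixture, driven by one standard normal variable $Z$ that measures the fluctuation of the trimming level. A single mixture says little, since many nonlinear functions of $Z$ are normal. But a small change of $n$ replaces $Z$ with $Z+a$ and leaves the rest unchanged. Convergence along the full sequence thus constrains a whole family of mixtures, and the theory of entire functions shows that such families are rigid. Varying $n$ in this way goes back to the study of intermediate order statistics \citep{C64}, and our use of zero-free entire functions follows the proof of the decomposition theorem of \citet{Cr36}.

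\paragraph{\sc Structure of the paper.}
Section~\ref{sec:frame} contains the notations, the reduction to Gaussian mixtures and two rigidity lemmas. Section~\ref{sec:limits} deals with the limit laws, Section~\ref{sec:crit} with the criteria for normality and with examples, and Section~\ref{sec:most} with typical pairs $(n,r)$. We conclude in Section~\ref{sec:concl}. All proofs are in Appendix~\ref{app}.

\section{Framework}\label{sec:frame}

\subsection{Context and notations}

\paragraph{\sc Truncated moments -}
Throughout, $X$ is not a.s.\ constant, $\|\cdot\|$ is an arbitrary norm and $|\cdot|$ is the Euclidean one. Set $\oF(y):=\P(\|X\|>y)$ and $q(v):=\inf\{y\ge0:\oF(y)\le v\}$. With $\xi$ uniform on $(0,1)$ and independent of $X$, the variable
\[
U:=(1-\xi)\,\oF(\|X\|)+\xi\,\oF(\|X\|-)
\]
is uniform on $(0,1)$, and $\|X\|=q(U)$ a.s. We attach such a variable $U_i$ to each $X_i$, independently, and remove the $r$ terms with the smallest $U_i$. Ties are thus broken at random. For $0<v<1$, let
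\[
\mu(v):=\E[X;\,U>v],\qquad s^2(v):=\E[\|X\|^2;\,U>v]=\int_v^1q^2,\qquad \Sigma(v):=\operatorname{Cov}(X\mid U>v).
\]
As $q$ is nonincreasing, we have, for $v<v'$,
\begin{gather}
\|\mu(v)-\mu(v')\|\le\min\big\{(v'-v)\,q(v),\ \sqrt{v'-v}\;s(v)\big\},\label{eq:mu}\\
(v'-v)\,q^2(v')\le s^2(v)-s^2(v')\le(v'-v)\,q^2(v).\label{eq:s}
\end{gather}
We write $\Delta_\ell^2f(v):=f(v+\ell)+f(v-\ell)-2f(v)$. The variables $Z\sim\cN(0,1)$ and $N\sim\cN(0,I_d)$ are independent, and $\varphi$ is the density of $Z$. Gaussian laws may be degenerate. The positive constants $c,C$ may change from line to line.

\paragraph{\sc Trimming sequences -}
To a pair $(n,r)$ we attach
\[
u:=r/n\qquad\text{and}\qquad w:=\sqrt r/n,
\]
the location and the spread of $U_{r:n}$, the $r$-th smallest of $U_1,\dots,U_n$. A sequence of pairs $(n,r)=(n_k,r_k)$ is \emph{intermediate} if $r\to\infty$ and $u\to0$; the index $k$ is often omitted. For pairs $(n,r_n)$, we call $(r_n)$ intermediate and write $u_n$, $w_n$ and $T_n:=T_{n,r_n}$.

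\begin{defi}
Let $a\in\R$. An \emph{$a$-shift} of an intermediate sequence of pairs $(n,r)$ is a sequence of pairs $(n',r')$ such that $n'/n\to1$ and $(r'/n'-u)/w\to a$. An intermediate sequence $(r_n)$ is \emph{regular} if, for every $a$, the sequence $(n,r_n)$ has an $a$-shift of the form $(n',r_{n'})$.
\end{defi}

\paragraph{\sc Distance to normality -}
Let $\varrho(n,r)$ be the infimum of the Prokhorov distance between the law of $(T_{n,r}-\delta)/\gamma$ and $\cN(0,\Gamma)$, over all $\gamma>0$, $\delta\in\R^d$ and covariance matrices $\Gamma$ of trace $1$. We call $T_n$ \emph{asymptotically normal} if $\varrho(n,r_n)\to0$. For $d=1$ this is the usual notion. For $d>1$ it lets the covariance matrix depend on $n$.

\subsection{Preliminary results}

Given an intermediate sequence of pairs and constants $\gamma=\gamma_k>0$, $\delta=\delta_k\in\R^d$, put
\begin{equation}\label{eq:MV}
M_k(z):=\frac{n\,\mu(u+zw)-\delta}{\gamma},\qquad V_k(z):=\frac{n\,\Sigma(u+zw)}{\gamma^2},
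\end{equation}
both being $0$ if $u+zw\notin(0,1)$. The first result is the Normex approximation of the trimmed sum. What matters below is that the same functions $M_k,V_k$ serve for all shifts.

\begin{prop}\label{prop:mix}
Consider an intermediate sequence of pairs.
\begin{itemize}
\item[(i)] If $(T_{n,r}-\delta)/\gamma$ is tight, then
\begin{equation}\label{eq:B}
n\,s^2(u+zw)=O(\gamma^2)\quad\text{for every }z\in\R.
\end{equation}
\item[(ii)] Assume \eqref{eq:B}. Let $(n',r')$ be an $a$-shift and $W'_k:=\big(\frac n{n'}T_{n',r'}-\delta\big)/\gamma$. For every $t\in\R^d$,
\begin{equation}\label{eq:mix}
\E e^{i\ip t{W_k'}}=\int_\R\exp\Big(i\ip t{M_k(z)}-\tfrac12\ip t{V_k(z)t}\Big)\varphi(z-a)\dd z+o(1).
\end{equation}
\item[(iii)] If $V_k(0)$ is bounded and $r^{1/4}q(u+zw)=o(\gamma)$ for every $z$, then \eqref{eq:B} holds, and $V_k(z)$ may be replaced with $V_k(0)$ in \eqref{eq:mix}.
\end{itemize}
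\end{prop}

The next lemma supplies shifts. Its second part needs only monotonicity.

\begin{lem}\label{lem:shift}
Let $(r_n)$ be intermediate and nondecreasing.
\begin{itemize}
\item[(i)] If $(u_{\lfloor(1-\eta)n\rfloor}-u_n)/w_n\to\infty$ and $(u_n-u_{\lfloor(1+\eta)n\rfloor})/w_n\to\infty$ for every $\eta\in(0,1)$, then $(r_n)$ is regular.
\item[(ii)] Let $0<v_k\to0$ and $\lambda>1$. There are $n_k\to\infty$, with $u_{n_k}\in[v_k,\lambda v_k]$ for large $k$, such that $(n_k,r_{n_k})$ has an $a$-shift of the form $(n_k',r_{n_k'})$ for every $a$.
\end{itemize}
\end{lem}

By (i), a nondecreasing intermediate sequence that is regularly varying with index in $[0,1)$ is regular. So is $\lfloor n/\log n\rfloor$. We turn to the two rigidity results.

\begin{lem}\label{lem:rigid1}
Let $W$ be a random vector defined on the same space as $Z$. If $W$ is Gaussian under $\P_a:=e^{aZ-a^2/2}\,\P$ for every $a\in\R$, then $(Z,W)$ is jointly Gaussian under $\P$.
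\end{lem}

\begin{lem}\label{lem:rigid2}
Let $M:\R\to\R^d$ be Lipschitz, let $V\ne0$ be a covariance matrix, and set
\begin{equation}\label{eq:Wa}
W^{a}:=M(Z+a)+V^{1/2}N .
\end{equation}
Suppose that for every $a\in\R$ there are $c(a)>0$ and $b(a)\in\R^d$ with $W^{a}\eqd c(a)W^{0}+b(a)$. Then $W^{0}$ is Gaussian.
\end{lem}

The laws \eqref{eq:Wa} arise as follows. Call an intermediate sequence of pairs \emph{tame} if, for some $\lambda>1$,
\begin{equation}\label{eq:tame}
u\,q^2(u/\lambda)=O\big(s^2(u)\big).
\end{equation}

\begin{prop}\label{prop:tame}
Consider a tame sequence, with $\gamma=\sqrt n\,s(u)$ and $\delta=n\mu(u)$.
\begin{itemize}
\item[(i)] Every subsequence has a further subsequence along which $M_k\to M$ locally uniformly and $V_k(0)\to V$, with $M$ Lipschitz on $\R$ and $V\ne0$. Along it, $W_k'\to W^{a}$ in law for every $a$-shift.
\item[(ii)] If all such limits $M$ are affine, then $\varrho(n,r)\to0$.
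\item[(iii)] If for every $a$ there is an $a$-shift with $\varrho(n',r')\to0$, then all such limits $M$ are affine.
\end{itemize}
\end{prop}

\section{The limit laws}\label{sec:limits}

Recall that $\oF$ is slowly varying if it is positive and $\oF(2y)/\oF(y)\to1$ as $y\to\infty$. In that case $\|X\|$ has no moment of positive order.

\begin{theo}\label{th:limits}~
\begin{itemize}
\item[(i)] Let $(r_n)$ be intermediate and nondecreasing, and suppose that $\oF$ is not slowly varying. If $(T_n-\delta_n)/\gamma_n$ converges in law for some $\gamma_n>0$ and $\delta_n\in\R^d$, then the limit is Gaussian.
\item[(ii)] Let $r_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$. There are constants $\gamma_n>0$ with the following property. For every probability law $G$ on $\R^d$, there is a random vector $X$ with
\[
\oF(y)=(\log y)^{-3(1-\beta)/\beta},\qquad y\ge e,
\]
such that $T_n/\gamma_n$ converges in law to $G$.
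\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:limits}. For (i), a tail that is not slowly varying provides ranges of levels on which \eqref{eq:tame} holds. A nondecreasing $(r_n)$ has to cross these ranges, and it produces all shifts on the way. Lemma~\ref{lem:rigid2} then applies. For (ii), we choose the directions of $X$ so that the truncated mean runs quickly through loops whose occupation law approaches $G$.

\begin{rk}
Monotonicity cannot be dropped in (i). Take $d=1$ and $|X|=1/U$, with $X>0$ exactly when $\lfloor\log_2(1/U)\rfloor$ is even. Let $r_n=\lfloor n4^{-j_n}\rfloor$, where the integers $j_n$ tend to infinity slowly. In Proposition~\ref{prop:tame} we get $M(z)=|z|$ and $V=1$. The full sequence converges to $|Z|+N$, which is not Gaussian.
\end{rk}

\section{Criteria for asymptotic normality}\label{sec:crit}

\subsection{A given trimming sequence}

The first criterion makes no assumption on the tails. Here $M_n$ is defined by \eqref{eq:MV} for the pairs $(n,r_n)$, and $V_n:=n\Sigma(u_n)/\gamma_n^2$.

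\begin{theo}\label{th:crit}
Let $(r_n)$ be intermediate, $\gamma_n>0$, $\delta_n\in\R^d$, and let $\Gamma\ne0$ be a covariance matrix.
\begin{itemize}
\item[(i)] $(T_n-\delta_n)/\gamma_n$ converges in law to $\cN(0,\Gamma)$ if and only if the next two conditions hold.
\begin{itemize}
\item[$(G1)$] $V_n$ is bounded, and $r_n^{1/4}\,q(u_n+zw_n)=o(\gamma_n)$ for every $z\in\R$.
\item[$(G2)$] For every $t\in\R^d$, $\displaystyle\int_\R e^{i\ip t{M_n(z)}}\varphi(z)\dd z-e^{-\ip t{(\Gamma-V_n)t}/2}\to0$.
\end{itemize}
\item[(ii)] If $(r_n)$ is regular, the same is true with $(G2)$ replaced by the following condition.
\begin{itemize}
\item[$(G3)$] There is a bounded sequence $b_n\in\R^d$ such that, with $\Omega_n:=\Gamma-V_n-b_nb_n^{\top}$,
\[
\frac1{|I|}\int_Ie^{i\ip t{M_n(z)-zb_n}}\dd z-e^{-\ip t{\Omega_nt}/2}\to0
\]
for every $t\in\R^d$ and every bounded interval $I$ of positive length.
\end{itemize}
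\end{itemize}
\end{theo}

\begin{rk}~
\begin{itemize}
\item[(i)] For symmetric $X$ and $\delta_n=0$, we have $M_n=0$. The conditions become $V_n\to\Gamma$ and $s(u_n+zw_n)\sim s(u_n)$ for every $z$. For $d=1$ this is the case treated by \citet{GP87}.
\item[(ii)] Part (i) extends to all laws the splitting into a Gaussian term and a random centering, used in the stable domain by \citet{BHS11} and \citet{BH12}. Its main point is that a Gaussian limit forces the conditional variance to be asymptotically deterministic.
\item[(iii)] Part (ii) says that, for regular sequences, a Gaussian limit has exactly three possible sources. They are the conditional CLT ($V_n$), a linear trend of the truncated mean ($b_nb_n^\top$), and fast oscillations of the truncated mean with Gaussian occupation law ($\Omega_n$). The third does occur: take $G$ Gaussian in the proof of Theorem~\ref{th:limits}(ii).
\end{itemize}
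\end{rk}

The oscillations disappear under the stochastic compactness condition of \citet{F67} for $\|X\|$, which in terms of quantiles reads
\[
(F)\qquad\limsup_{v\to0}\ \frac{v\,q^2(v)}{s^2(v)}<\infty .
\]
It holds if $\E\|X\|^2<\infty$, or if $\oF$ is regularly varying with a negative index.

\begin{theo}\label{th:feller}
Assume $(F)$, and let $(r_n)$ be regular. Then $T_n$ is asymptotically normal if and only if
\begin{equation}\label{eq:second}
\mu(u_n+hw_n)+\mu(u_n-hw_n)-2\mu(u_n)=o\big(s(u_n)/\sqrt n\big)\qquad\text{for every }h>0 .
\end{equation}
\end{theo}

\subsection{All trimming sequences}

We now characterize the laws for which intermediate trimming always leads to normality. Nothing is assumed of $X$ beyond being nonconstant.

\begin{theo}\label{th:all}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $T_n$ is asymptotically normal for every intermediate sequence.
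\item[(b)] $T_n$ is asymptotically normal for every nondecreasing intermediate sequence.
\item[(c)] Condition $(F)$ holds, and
\[
(Z)\qquad\mu(v+\ell)+\mu(v-\ell)-2\mu(v)=o\big(\ell\,s(v)/\sqrt v\big)\quad\text{as }v\to0\text{ and }\ell/v\to0^+ .
\]
\end{itemize}
\end{theo}

Under $(F)$, the estimate $(Z)$ always holds with $O$ in place of $o$. It is a rescaled form of the smoothness condition of \citet{Z45}.

\subsection{Regularly varying norms. Examples}

For small $v$, let $m(v):=\E[X/\|X\|;\,U\le v]$. Then $\Delta^2_\ell m(v)/\ell$ is the difference between the mean directions of $X$ in two adjacent spherical shells, each of probability $\ell$.

\begin{cor}\label{cor:rv}
Let $\oF$ be regularly varying with index $-\alpha$. If $\alpha\ge2$, then $T_n$ is asymptotically normal for every intermediate sequence. If $0<\alpha<2$, then:
\begin{itemize}
\item[(i)] for regular $(r_n)$, $T_n$ is asymptotically normal if and only if $\Delta^2_{hw_n}m(u_n)=o(w_n)$ for every $h>0$;
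\item[(ii)] $T_n$ is asymptotically normal for every intermediate sequence if and only if $\Delta_\ell^2m(v)=o(\ell)$ as $v\to0$ and $\ell/v\to0^+$.
\end{itemize}
\end{cor}

\begin{ex}[Multivariate Pareto-Lomax distribution]
Let $X$ have a density proportional to $(1+x_1+\dots+x_d)^{-\alpha-d}$ on $\R_+^d$, $\alpha>0$, and use the $L^1$ norm. This is the main example of \citet{KP21}. The direction of $X$ is independent of its norm, so $m$ is linear. Hence $T_n$ is asymptotically normal for every intermediate sequence.
\end{ex}

\begin{ex}[Failure for exactly one exponent]\label{ex:one}
Fix $\alpha\in(0,2)$ and $\beta\in(0,1)$, and set $\tau:=\beta/(2-2\beta)$. Let $d=1$ and $|X|=U^{-1/\alpha}$. Choose the sign of $X$ so that
\[
m(v)=(1+2\tau)^{-1}v^{1+\tau}\sin(v^{-\tau}),
\]
which is possible as $|m'|\le1$. Then $\P(X>0\mid|X|>y)=1/2+O(y^{-\alpha\tau})$, so $X$ is attracted to a symmetric stable law.

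Let $r_n=\lfloor n^b\rfloor$ with $0<b<1$, so that $w_n\sim u_n^{1+b/(2-2b)}$. The condition of Corollary~\ref{cor:rv}(i) holds for $b<\beta$, because $m(v)=O(v^{1+\tau})$. It holds for $b>\beta$, because $m''(v)=O(v^{-1-\tau})$. For $b=\beta$,
\[
\frac{\Delta^2_{hw_n}m(u_n)}{w_n}=\frac{2(\cos\tau h-1)}{1+2\tau}\,\sin(u_n^{-\tau})+o(1).
\]
An $a$-shift changes $u_n^{-\tau}$ by $-\tau a+o(1)$, so $\sin(u_n^{-\tau})\not\to0$. Thus $T_n$ is asymptotically normal if and only if $b\ne\beta$. For $b=\beta$, Theorem~\ref{th:limits}(i) shows that no normalization gives a nonconstant limit.
\end{ex}

\section{A central limit theorem for most pairs}\label{sec:most}

Example~\ref{ex:one} suggests that failures are exceptional. Give the pair $(n,r)$ the weight $1/(nr)$. The pairs with $1\le r<n\le K$ have total weight asymptotic to $\frac12\log^2K$.

\begin{theo}\label{th:most}
Assume $\E\|X\|^p<\infty$ for some $p>0$. For every $\varepsilon>0$,
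\[
\sum_{\substack{1\le r<n\le K\\ \varrho(n,r)>\varepsilon}}\frac1{nr}=o(\log^2K)\qquad\text{as }K\to\infty .
\]
Under $(F)$, the sum is $O(\log K)$.
\end{theo}

Neither symmetry nor regular variation is required. The reason is that a Lipschitz function is nearly affine at most locations and scales, a principle made quantitative by \citet{D85}. Here the location is $u$, the scale is $w$, and Plancherel's formula suffices; see Appendix~\ref{app:most}.

\section{Conclusion}\label{sec:concl}

The idea that a sum without its extremes is Gaussian holds for intermediate norm trimming in two precise senses. For nondecreasing $(r_n)$, no other limit is possible unless the tail is slowly varying. With a moment of any positive order, the Gaussian approximation is good for most pairs $(n,r)$. For a prescribed sequence, however, it depends on second differences of the truncated mean, which regular variation does not control. The conditional Gaussian approximation used in Normex has no such defect: by Proposition~\ref{prop:mix}, it is valid whenever the normalized trimmed sum is tight.

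We have considered scalar norming only. With matrix norming, the norm no longer controls the summands in the directions of small scale, and our arguments do not apply as they stand. We have not studied rates of convergence either.

\appendix
\section{Proofs}\label{app}

We use three standard facts.

\emph{Conditioning.} Given $U_{r:n}=v$, the sum $T_{n,r}$ is distributed as a sum of $n-r$ iid vectors with law $\mathcal L(X\mid U>v)$. For $r=1$ this is Lemma 2.1 of \citet{KP21}, and the argument is the same for any $r$.

\emph{The trimming level.} Along an intermediate sequence, the law of $(U_{r:n}-u)/w$ tends to $\cN(0,1)$ in total variation. Indeed, its density is proportional to
\[
\big(1+z/\sqrt r\big)^{r-1}\big(1-z\sqrt r/(n-r)\big)^{n-r}.
\]
These functions are log-concave and tend to $e^{-z^2/2}$ pointwise, hence in $L^1$. It follows that, for an $a$-shift, the law of $(U_{r':n'}-u)/w$ tends to $\cN(a,1)$ in total variation.

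\emph{Convergence of types.} If $\zeta_k\to\zeta$ and $c_k\zeta_k+b_k\to\zeta'$ in law, with $c_k>0$ and with $\zeta,\zeta'$ nonconstant, then $\zeta'\eqd c\zeta+b$ for some $c>0$ and $b\in\R^d$.

\subsection{Proofs of the results of Section~\ref{sec:frame}}

\begin{lem}\label{lem:mom}
There are $c,C,v_0>0$ with the following property. Let $0<v<v'\le v_0$ and $\gamma\in(0,\infty]$, and let $Y,Y'$ be independent with law $\mathcal L(X\mid U>v)$. Then
\begin{gather}
\E\min(\|Y-Y'\|^2,\gamma^2)\ge c\int_v^1\min(q^2,\gamma^2),\label{eq:sym}\\
c\,s^2(v)\le\tr\Sigma(v)\le C\,s^2(v),\qquad|\Sigma(v)-\Sigma(v')|\le C(v'-v)\,q^2(v).\label{eq:Sigma}
\end{gather}
\end{lem}

\begin{proof}
Take distinct points $x_1,x_2$ in the support of $X$. There is $c_0>0$ such that $\max_j\|y-x_j\|\ge c_0(1+\|y\|)$ for all $y$. For $v_0\le1/2$ small enough, both events $\{\|X-x_j\|\le c_0,\ U>v_0\}$ have positive probability. Hence $\P(\|y-Y'\|\ge c_0\|y\|)\ge c$ for all $y$, which gives \eqref{eq:sym}. Taking $\gamma=\infty$ gives the lower bound on the trace, and the upper bound is clear. Finally, the laws of $X$ given $U>v$ and given $U>v'$ are carried by the ball of radius $q(v)$, and are at total variation distance at most $2(v'-v)$.
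\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
(i) Fix $z$ and let $W_k:=(T_{n,r}-\delta)/\gamma$. The probability that $U_{r:n}$ lies in $[u+(z-2)w,\,u+(z-1)w]$ has a positive limit. By tightness, there are $R>0$ and, for each large $k$, a point $v$ of this interval such that $\P(|W_k|>R\mid U_{r:n}=v)\le1/8$.

Let $\chi$ be the characteristic function of $\mathcal L(X\mid U>v)$. For $|t|\le1/(4R)$ we get $|\chi(t/\gamma)|^{n-r}\ge1/2$, and so
\[
(n-r)\,\E\big[1-\cos\big(\ip t{Y-Y'}/\gamma\big)\big]=(n-r)\big(1-|\chi(t/\gamma)|^2\big)\le\log4 .
\]
Averaging over these $t$ and using \eqref{eq:sym} gives $n\int_v^1\min(q^2/\gamma^2,1)\le C$. If $q(u+zw)\ge\gamma$, the left side is at least $nw=\sqrt r$, which is impossible for large $k$. Otherwise it is at least $ns^2(u+zw)/\gamma^2$. This proves \eqref{eq:B}.

(ii) By \eqref{eq:s} and \eqref{eq:B},
\begin{equation}\label{eq:small}
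\sqrt r\,q^2(u+zw)\le n\,s^2(u+(z-1)w)=O(\gamma^2).
\end{equation}
By monotonicity, \eqref{eq:B} and \eqref{eq:small} are uniform for bounded $z$, and so are the estimates that follow. Condition on $U_{r':n'}=v=u+zw$. Since $\|\mu(v)\|\le s(v)$, the conditional mean of $W_k'$ is
\[
\frac1\gamma\Big(n\,\frac{1-r'/n'}{1-v}\,\mu(v)-\delta\Big)=M_k(z)+O\Big(\frac{nw\,s(v)}{\gamma}\Big)=M_k(z)+O(\sqrt u).
\]
Its conditional covariance is $(1+o(1))V_k(z)$, which is bounded by \eqref{eq:Sigma}. After centering, $W_k'$ is a sum of $n'-r'$ iid vectors of size $O(r^{-1/4})$, by \eqref{eq:small}. A third-order Taylor expansion shows that its conditional characteristic function is
\[
\exp\Big(i\ip t{M_k(z)}-\tfrac12\ip t{V_k(z)t}\Big)+o(1).
\]
We integrate over $z$ and use the convergence of the trimming level in total variation.

(iii) By \eqref{eq:Sigma}, $ns^2(u)=O(\gamma^2)$. By \eqref{eq:s} and \eqref{eq:Sigma}, both $n|s^2(u+zw)-s^2(u)|/\gamma^2$ and $|V_k(z)-V_k(0)|$ are at most $C|z|\sqrt r\,q^2(u-|z|w)/\gamma^2$, which tends to $0$.
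\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Monotonicity gives $u_j\ge(1-1/j)u_{j-1}$. Therefore:
\begin{itemize}
\item[$(*)$] if $i<i'$ and $u_i>y\ge u_{i'}$, the first $j\in(i,i']$ with $u_j\le y$ satisfies $0\le y-u_j\le y/i$.
\end{itemize}
Note also that $u_n/n=o(w_n)$.

(i) For fixed $\eta$ and large $n$, apply $(*)$ with $i=\lfloor(1-\eta)n\rfloor$, $i'=\lfloor(1+\eta)n\rfloor$ and $y=u_n+aw_n$. Then let $\eta=\eta_n\to0$ slowly.

(ii) For large $k$, let $i_0-1$ be the last index $i$ with $u_i>\lambda v_k$, and let $i_1+1$ be the first index $i>i_0$ with $u_i<v_k$. Then $i_0\to\infty$, $u_{i_0}\sim\lambda v_k$, $u_{i_1}\sim v_k$, and $u_i\in[v_k,\lambda v_k]$ for $i_0\le i\le i_1$.

Put $\eta:=r_{i_0}^{-1/4}\to0$ and $l_j:=\min(\lceil(1+\eta)^ji_0\rceil,i_1)$. Let $J$ be the first $j$ with $l_j=i_1$. Since $w_i=\sqrt{u_i/i}$,
\[
\sum_{j<J}w_{l_j}\le\frac C\eta\sqrt{\frac{v_k}{i_0}}\le C\eta\,v_k,\qquad\text{whereas}\qquad\sum_{j<J}(u_{l_j}-u_{l_{j+1}})\sim(\lambda-1)v_k .
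\]
So there is $j$ with $u_{l_j}-u_{l_{j+1}}\ge c\,w_{l_j}/\eta$. Moreover $l_{j+1}/l_j\to1$, and $w_i/w_{l_j}$ stays between two positive constants for $l_j\le i\le l_{j+1}$. Define $n_k$ by applying $(*)$ on this range with $y=(u_{l_j}+u_{l_{j+1}})/2$. For any fixed $a$ and large $k$, we may apply $(*)$ on the same range with $y=u_{n_k}+aw_{n_k}$. This gives $n_k'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid1}]
By projection, we may assume that $W$ is real. Since $Z$ and $W$ are each Gaussian, $L(a,t):=\E e^{aZ+tW}$ is entire on $\C^2$, and $|L(a,t)|\le\exp\big(C(1+|a|^2+|t|^2)\big)$ by the Cauchy--Schwarz inequality. The functions
\[
\kappa_1(a):=\E\big[We^{aZ-a^2/2}\big],\qquad\kappa_2(a):=\E\big[W^2e^{aZ-a^2/2}\big]-\kappa_1(a)^2
\]
are entire. By assumption, $L=e^Q$ on $\R^2$, where $Q(a,t):=a^2/2+t\kappa_1(a)+t^2\kappa_2(a)/2$. This identity extends to $\C^2$, so $\operatorname{Re}Q\le C(1+|a|^2+|t|^2)$. By the Borel--Carath\'eodory inequality, $\zeta\mapsto Q(\zeta a,\zeta t)$ is a polynomial of degree at most $2$. Hence $aZ+tW$ is Gaussian for all real $a,t$.
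\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid2}]
For $\theta\in\R^d$, put $f:=\ip\theta M$, $\sigma^2:=\ip\theta{V\theta}$ and
\[
L(a,t):=e^{\sigma^2t^2/2}\int_\R e^{tf(z)}\varphi(z-a)\dd z .
\]
This function is entire on $\C^2$, and equals $\E e^{t\ip\theta{W^a}}$ for real $a$. As $f$ is Lipschitz and $|\varphi(z-x-iy)|=\varphi(z-x)e^{y^2/2}$,
\begin{equation}\label{eq:growth}
|L(x+iy,t)|\le2\exp\big(y^2/2+f(x)\operatorname{Re}t+C|t|^2\big),
\end{equation}
where $C$ does not depend on $x,y,t$.

\emph{The scale $c(a)$ is constant.} Choose $\theta$ with $\sigma>0$, and let $H(a,t):=L(a,t)L(a,-t)$. Then $H(0,t)=\Psi(t^2)$ with $\Psi$ entire. By the Cauchy--Schwarz inequality, $\Psi(x)\ge e^{\sigma^2x}$ for $x\ge0$. For real $a$, the assumption gives $H(a,t)=\Psi(c(a)^2t^2)$. So the entire function $\psi(a):=\partial_t^2H(a,0)/\partial_t^2H(0,0)$ equals $c(a)^2$ on $\R$, and $H(a,t)=\Psi(\psi(a)t^2)$ on $\C^2$.

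Fix $a\in\C$ and choose the argument of $t$ so that $\psi(a)t^2\ge0$. By \eqref{eq:growth},
\[
\exp\big(\sigma^2|\psi(a)|\,|t|^2\big)\le|H(a,t)|\le4\exp\big((\operatorname{Im}a)^2+2C|t|^2\big).
\]
Letting $|t|\to\infty$ gives $|\psi(a)|\le2C/\sigma^2$. By Liouville's theorem $\psi\equiv1$, so $c\equiv1$.

\emph{There are no zeros.} For any $\theta$, we now have $L(a,t)=e^{t\ip\theta{b(a)}}L(0,t)$ for $a\in\R$ and $t\in\C$. Suppose $L(0,t_0)=0$. Then $\int e^{az}e^{t_0f(z)}\varphi(z)\dd z$ vanishes for all real $a$, hence for all complex $a$. The integrable function $e^{t_0f}\varphi$ would have zero Fourier transform, which is absurd.

Thus $L(0,\cdot)$ is the exponential of an entire function. By \eqref{eq:growth} and the Borel--Carath\'eodory inequality, that function is a polynomial of degree at most $2$. So $\ip\theta{W^0}$ is Gaussian for every $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
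(i) We have $M_k(0)=0$. The intervals $\{z:u/\lambda\le u+zw<1\}$ exhaust $\R$. By \eqref{eq:mu}, the Lipschitz constant of $M_k$ on this interval is at most $\sqrt u\,q(u/\lambda)/s(u)=O(1)$. By \eqref{eq:Sigma}, the trace of $V_k(0)=\Sigma(u)/s^2(u)$ stays between two positive constants. Also $r^{1/4}q(u+zw)/\gamma=O(r^{-1/4})$. The claim follows from the Arzel\`a--Ascoli theorem and Proposition~\ref{prop:mix}(ii),(iii).

(ii) The sequence is a $0$-shift of itself, and each limit $W^0$ is a nonconstant Gaussian vector.

(iii) By convergence of types, $W^a$ is Gaussian for each $a$. The law of $W^a$ is that of $W^0$ under $\P_a$. By Lemma~\ref{lem:rigid1}, $(Z,W^0)$ is jointly Gaussian. Hence $M(Z)=\E[W^0\mid Z]$ is a.s.\ an affine function of $Z$, and $M$ is affine by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limits}}\label{app:limits}

\paragraph{\sc Part (i) -}
We may assume that the limit $W$ is nonconstant. We first find $\lambda>1$ and $v_k\to0$ such that \eqref{eq:tame} holds uniformly for $u\in[v_k,\lambda v_k]$. If $X$ is bounded, any choice works. Otherwise, as $\oF$ is not slowly varying, there are $\lambda>1$ and $y_k\to\infty$ with $\oF(y_k)\ge\lambda^3\oF(2y_k)$. Put $v_k:=\lambda\oF(2y_k)$. Then $y_k\le q\le2y_k$ on $[v_k/\lambda,\lambda^2v_k)$. For $u\in[v_k,\lambda v_k]$ this gives
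\[
u\,q^2(u/\lambda)\le4\lambda v_ky_k^2\qquad\text{and}\qquad s^2(u)\ge(\lambda^2-\lambda)v_ky_k^2,
\]
as required.

Take $n_k$ from Lemma~\ref{lem:shift}(ii). The sequence $(n_k,r_{n_k})$ is tame; pass to a subsequence as in Proposition~\ref{prop:tame}(i). For each $a$, there is an $a$-shift $(n_k',r_{n_k'})$. One normalization of $T_{n_k'}$ converges to $W^a$, which is nonconstant since $V\ne0$. Another converges to $W$. By convergence of types, each $W^a$ is distributed as a positive multiple of $W$ plus a constant. Lemma~\ref{lem:rigid2} shows that $W^0$ is Gaussian, and therefore so is $W$.

\paragraph{\sc Part (ii) -}
Let $\kappa:=\beta/(1-\beta)$ and $x=x(v):=v^{-\kappa}$, so that $x(u_n)\sim r_n$. Define, for $0<v\le1$,
\[
q(v):=\exp(x^{1/3}),\qquad A(v):=v\,q(v)\,x^{-5/8},\qquad\gamma_n:=nA(u_n)\sim r_n^{3/8}q(u_n).
\]

\emph{Construction of $X$.} The law $G$ is the image of Lebesgue measure on $[0,1]$ under a Borel map. That map is a limit in measure of Lipschitz maps vanishing at $0$ and $1$. Repeating each of them often enough, we obtain $g:[0,\infty)\to\R^d$ with the following properties:
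\begin{itemize}
\item $g$ vanishes at the integers and on $[0,j_0]$, where $j_0\ge1$ is as large as we wish;
\item $g$ has Lipschitz constant at most $\log(1+j)$ on $[j,j+1]$;
\item the law of $g(j+\xi)$, with $\xi$ uniform on $(0,1)$, tends to $G$ as $j\to\infty$.
\end{itemize}
Set $f(v):=A(v)\,g(x^{3/5})$. It is locally Lipschitz on $(0,1]$ and $f(1)=0$. Since $|A'|\le CAx^{1/3}/v$, we have
\[
\|f'(v)\|\le C\,q(v)\,x^{-1/40}\log(1+x)\quad\text{a.e.,}
\]
with $C$ independent of $j_0$. So $\|f'\|\le q$ if $j_0$ is large.

Write $-f'(v)/q(v)=p(v)\theta(v)$, with $p$ and $\theta$ measurable, $0\le p\le1$ and $\|\theta\|=1$. Given $U$, let $X=\pm q(U)\theta(U)$ with probabilities $(1\pm p(U))/2$. Then $\|X\|=q(U)$ has the announced tail, and $\mu=f$.

\emph{Convergence.} Take $\delta_n=0$. Let $v=u_n+zw_n$, with $z$ in a bounded interval $I$. Then $x(v)=x(u_n)+O(\sqrt{r_n})$, so $q(v)\sim q(u_n)$ and $A(v)\sim A(u_n)$ uniformly. By l'H\^opital's rule, $s^2(v)\sim\frac3{2\kappa}\,v\,q^2(v)\,x^{-1/3}$. Hence
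\[
n\,s^2(v)/\gamma_n^2=O\big(r_n^{2/3-3/4}\big)\to0 .
\]
So \eqref{eq:B} holds and $V_n(z)\to0$.

Moreover, $M_n(z)=(1+o(1))\,g(\phi_n(z))$, where $\phi_n(z):=x(u_n+zw_n)^{3/5}$. Uniformly on $I$, we have $\phi_n\to\infty$ and $\phi_n'\sim-\frac{3\kappa}5r_n^{1/10}$. If $z$ is uniform on $I$, then $\phi_n(z)$ is therefore within $o(1)$, in total variation, of the uniform law on a union of intervals $[j,j+1]$ with $j\to\infty$. Thus the law of $M_n(z)$ tends to $G$.

Approximating $\varphi$ by step functions, we see that the right side of \eqref{eq:mix}, with $a=0$, tends to the characteristic function of $G$. \hfill$\Box$

\subsection{Proofs of the results of Section~\ref{sec:crit}}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
(i) Under $(G1)$, Proposition~\ref{prop:mix}(ii),(iii) with $a=0$ shows that the convergence is equivalent to $(G2)$. It remains to derive $(G1)$ from the convergence. By Proposition~\ref{prop:mix}(i) and \eqref{eq:Sigma}, $V_n$ is bounded. By Proposition~\ref{prop:mix}(ii),
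\[
M_n(Z)+V_n(Z)^{1/2}N\to W\sim\cN(0,\Gamma)\quad\text{in law.}
\]

Suppose that $\sqrt{r_n}\,q^2(u_n+z_0w_n)\ge c\gamma_n^2$ along a subsequence. By \eqref{eq:s} and \eqref{eq:Sigma}, $\tr V_n(z)\ge c'(z_0-z)$ for $z<z_0$, as soon as $n$ is large and $u_n+zw_n>0$. Fix $R>\tr\Gamma$. There is then a unit interval $I$ on which $\tr V_n(z)\ge dR$ for large $n$ in the subsequence. For $z\in I$, some coordinate of $V_n(z)^{1/2}N$ has variance at least $R$. Translating a centered normal variable only increases its two-sided tails, so
\[
\P(|W|\ge y)\ge\P(Z\in I)\,\P(\sqrt R\,|Z|\ge y)\qquad\text{for all }y>0 .
\]
This is false for large $y$, because $R$ exceeds every eigenvalue of $\Gamma$. So $(G1)$ holds.

(ii) Assume $(G1)$ and $(G3)$. Along any subsequence on which $b_n\to b$, approximate $e^{iz\ip tb}\varphi(z)$ in $L^1$ by step functions. This gives $(G2)$.

Conversely, assume the convergence, so that $(G1)$ holds and $M_n(Z)$ is tight. Consider a subsequence along which $V_n\to V$ and $(Z,M_n(Z))\to(Z,Y)$ in law. Put $W:=Y+V^{1/2}N$, with $N$ independent of $(Z,Y)$. Then $W\sim\cN(0,\Gamma)$.

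For an $a$-shift $(n',r_{n'})$, Proposition~\ref{prop:mix} gives
\[
\E e^{i\ip t{W_n'}}\to\E\big[e^{aZ-a^2/2}e^{i\ip tW}\big].
\]
The limit law, that of $W$ under $\P_a$, is nonconstant because $\P_a$ is equivalent to $\P$. Also $(T_{n'}-\delta_{n'})/\gamma_{n'}\to\cN(0,\Gamma)$. By convergence of types, $W$ is Gaussian under $\P_a$. By Lemma~\ref{lem:rigid1}, $(Z,W)$ is jointly Gaussian.

Let $b:=\E[ZW]$. Dividing by the characteristic function of $V^{1/2}N$, we find that $Y-bZ$ is independent of $Z$, with law $\cN(0,\Gamma-V-bb^\top)$. Testing the convergence of $(Z,M_n(Z))$ against $(z,y)\mapsto\mathbf 1_I(z)\,e^{i\ip t{y-zb}}/\varphi(z)$ gives $(G3)$ along the subsequence, for any $b_n\to b$.

It remains to choose $b_n$ independently of the subsequence. For $b$ in the compact set $\{b:bb^\top\le\Gamma\}$, consider the centered Gaussian law on $\R^{1+d}$ with marginal covariances $1$ and $\Gamma$ and cross-covariance $b$. Let $b_n$ minimize its Prokhorov distance to the law of $(Z,M_n(Z)+V_n^{1/2}N)$. Then $b_n\to b$ along each subsequence as above, and $(G3)$ follows.
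\end{proof}

Under $(F)$, we have $-(\log s^2)'(v)\le C/v$ for a.e.\ small $v$. Therefore
\begin{equation}\label{eq:doubling}
s^2(v/2)\le C\,s^2(v)\qquad\text{and}\qquad v\,q^2(v/2)\le C\,s^2(v)\qquad\text{for small }v,
\end{equation}
and every intermediate sequence of pairs is tame. With the normalization of Proposition~\ref{prop:tame},
\begin{equation}\label{eq:D}
\Delta_h^2M_k(z)=\frac{\sqrt n}{s(u)}\,\Delta^2_{hw}\mu(u+zw),\qquad\text{where}\quad\sqrt n=\frac{\sqrt u}{w}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:feller}]
If $T_n$ is asymptotically normal, then by regularity and Proposition~\ref{prop:tame}(iii) every limit $M$ is affine. So $\Delta_h^2M_n(0)\to0$, which is \eqref{eq:second}.

Conversely, apply \eqref{eq:second} at the indices $n'$ of an $a$-shift. By \eqref{eq:doubling} and \eqref{eq:D}, we get $\Delta^2_{h_n}M_n(a_n)\to0$ for some $h_n\to h$ and $a_n\to a$. So every limit $M$ satisfies $\Delta_h^2M(a)=0$ for all $a$ and $h$. Being continuous, it is affine. We conclude with Proposition~\ref{prop:tame}(ii).
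\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Assume (c). By \eqref{eq:doubling}, \eqref{eq:D} and $(Z)$, we have $\Delta^2_hM_k(z)\to0$ for all $z,h$, along any intermediate sequence. So (a) follows from Proposition~\ref{prop:tame}(ii). Clearly (a) implies (b).

Assume (b). Every intermediate sequence of pairs has a subsequence in which $n_k$ and $r_k$ increase strictly. That subsequence is part of the nondecreasing intermediate sequence equal to $r_k$ for $n_k\le n<n_{k+1}$. Hence $\varrho\to0$ along every intermediate sequence of pairs.

\emph{Condition $(F)$.} Suppose that $R_k:=v_kq^2(v_k)/s^2(v_k)\to\infty$ for some $v_k\to0$. Take $r:=\lfloor\sqrt{R_k}\rfloor$ and $n:=\lceil r/v_k\rceil$. Then $0\le v_k-u=o(w)$. Along a subsequence, some normalization $(T_{n,r}-\delta)/\gamma$ converges to a nonconstant Gaussian law. By Proposition~\ref{prop:mix}, so does $M_k(Z)+V_k(Z)^{1/2}N$. By \eqref{eq:small}, $q(v_k)\le q(u)=o(\gamma)$. Consequently,
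\[
r^{1/4}\sqrt n\,s(v_k)\le C\,r^{3/4}R_k^{-1/2}\,q(v_k)=o(\gamma).
\]
By \eqref{eq:mu} and \eqref{eq:Sigma}, it follows that $M_k(z)-M_k(1)\to0$ and $V_k(z)\to0$, uniformly for $z\in[1,2]$. The mixture thus gives mass at least $\P(1\le Z\le2)-o(1)$ to a ball of radius $o(1)$. This is impossible, since its limit has no atom.

\emph{Condition $(Z)$.} Let $v_k\to0$ and $\ell_k/v_k\to0^+$. Take $r:=\lfloor(v_k/\ell_k)^2\rfloor$ and $n:=\lceil r/v_k\rceil$. Then $w\sim\ell_k$ and $v_k-u=o(w)$. This sequence is tame by $(F)$, and $(n,r+\lfloor a\sqrt r\rfloor)$ is an $a$-shift along which $\varrho\to0$. By Proposition~\ref{prop:tame}(iii), every limit $M$ is affine. So $\Delta^2_{\ell_k/w}M_k((v_k-u)/w)\to0$. By \eqref{eq:doubling} and \eqref{eq:D}, this is $(Z)$ along $(v_k,\ell_k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rv}]
The function $q$ is regularly varying at $0$ with index $-1/\alpha$. So $q(v\pm\ell)\sim q(v)$ as $v\to0$ and $\ell/v\to0$, and
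\[
\Delta_\ell^2\mu(v)=\E[X;\,v-\ell<U\le v]-\E[X;\,v<U\le v+\ell]=-q(v)\big(\Delta^2_\ell m(v)+o(\ell)\big).
\]
By Karamata's theorem \citep[Section 1.5]{BGT}, $vq^2(v)/s^2(v)$ tends to $(2-\alpha)/\alpha$ if $\alpha<2$, and to $0$ if $\alpha\ge2$. Since $\|\Delta_\ell^2m(v)\|\le2\ell$, the claims follow from Theorems~\ref{th:feller} and~\ref{th:all}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:most}}\label{app:most}

Fix $\varepsilon>0$ and $L>1$. For a pair $(n,r)$, let $D(z,h):=\sqrt n\,\Delta^2_{hw}\mu(u+zw)/s(u)$, as in \eqref{eq:D}.

\paragraph{\sc Reduction to finitely many differences -}
Enumerate $\mathbb Q\times\mathbb Q_{>0}$ as $(z_i,h_i)_{i\ge1}$. There is an integer $l$ such that $\varrho(n,r)\le\varepsilon$ whenever
\begin{equation}\label{eq:suff}
\begin{gathered}
r\ge l+4\max_{i\le l}(|z_i|+h_i)^2,\qquad u\le1/l,\\
u\,q^2(u/2)\le8L\,s^2(u),\qquad\max_{i\le l}|D(z_i,h_i)|\le1/l .
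\end{gathered}
\end{equation}
Otherwise, one counterexample for each $l$ would give a tame sequence with $\varrho>\varepsilon$ whose limits $M$ are all affine. This contradicts Proposition~\ref{prop:tame}(ii). The pairs with $n\le K$ that violate the first line of \eqref{eq:suff} have weight $O(\log K)$.

\paragraph{\sc Good blocks -}
Block $j$ consists of the pairs with $n\le K$ and $2^{-j-1}<u\le2^{-j}$. Its weight is at most $C\log K$, with $C$ absolute, and it is empty for $j>\log_2K$. We may discard the first few blocks, so that $j\ge2$ and $s(2^{-j})>0$. Call block $j$ \emph{good} if
\[
s^2(2^{-j-3})\le L\,s^2(2^{-j}).
\]
The moment assumption gives $s(v)\le q(v)\le Cv^{-1/p}$. By telescoping, the nonnegative numbers $\log\big(s^2(2^{-j-3})/s^2(2^{-j})\big)$, $j\le\log_2K$, have sum $O(\log K)$. Hence the blocks that are not good have total weight at most $C\log^2K/\log L$, with $C$ independent of $L$. Under $(F)$, by \eqref{eq:doubling}, all blocks are good if $L$ is large.

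In a good block, \eqref{eq:s} gives
\begin{equation}\label{eq:good}
2^{-j}q^2(2^{-j-2})\le8L\,s^2(2^{-j}).
\end{equation}
So the third condition in \eqref{eq:suff} holds there.

\paragraph{\sc Second differences in a good block -}
Fix $(z,h)=(z_i,h_i)$ with $i\le l$. We show that the remaining pairs of a good block with $|D(z,h)|>1/l$ have weight bounded independently of $j$ and $K$. Constants may now depend on $L$ and $l$. Let
\[
g(x):=2^{j/2}\,\frac{\mu(2^{-j}x)-\mu(2^{-j})}{s(2^{-j})},\qquad\tfrac14\le x\le2 .
\]
By \eqref{eq:mu} and \eqref{eq:good}, $g$ extends to a function on $\R$ supported in $[0,3]$ with Lipschitz constant at most $C$. Put $B(x,y):=|\Delta^2_{hy}g(x+zy)|/y$ for $y>0$. By Plancherel's formula,
\begin{equation}\label{eq:planch}
\int_0^\infty\!\!\int_\R B(x,y)^2\dd x\,\frac{\mathrm dy}{y}=C\int_\R|\hat g(\omega)|^2\int_0^\infty\frac{\sin^4(hy\omega/2)}{y^3}\dd y\dd\omega=Ch^2\int_\R|g'|^2\le C .
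\end{equation}

To the pair $(n,r)$ associate $(x,y):=(2^jr/n,\ 2^j\sqrt r/n)$. Since $s(u)\ge s(2^{-j})$ and $\sqrt n\,2^{-j/2}\le1/y$, we have $|D(z,h)|\le B(x,y)$.

Now let $(n,r)$ vary over the real cell $[n,n+1)\times[r,r+1)$. Then $x$ and $\log y$ change by $O(1/r)$, while $y$ is of order $r^{-1/2}$. So $B$ changes by $O(r^{-1/2})$. For $r$ above some constant $r_0$, the inequality $|D(z,h)|>1/l$ therefore forces $B>1/(2l)$ on the whole cell.

The map $(n,r)\mapsto(x,y)$ is injective, $x\ge1/4$ on these cells, and
\[
\frac{\mathrm dn\,\mathrm dr}{nr}=2\,\frac{\mathrm dx\,\mathrm dy}{xy}.
\]
By \eqref{eq:planch} and Markov's inequality, the pairs with $r>r_0$ and $|D(z,h)|>1/l$ have weight at most $C$. The pairs of the block with $r\le r_0$ also have bounded weight.

\paragraph{\sc End of the proof -}
Summing over $i\le l$ and over the good blocks, we obtain
\[
\sum_{\substack{1\le r<n\le K\\ \varrho(n,r)>\varepsilon}}\frac1{nr}\le\frac{C\log^2K}{\log L}+C(L,\varepsilon)\log K,
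\]
where the first constant does not depend on $L$. Let $K\to\infty$, then $L\to\infty$. Under $(F)$, the first term is absent for a fixed large $L$. \hfill$\Box$

\end{document}
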